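# A short worst-case analysis of clique MIPs

Claude

*Autonomous unpublished manuscript*

**Abstract** Naderi, Buchanan, and Walteros proposed mixed integer programs (MIPs) for maximum clique that are built from a degeneracy ordering. They bounded the number of nodes visited by a simple branch-and-bound algorithm, which solves each LP to an extreme point and branches on a fractional binary variable. For a graph with $n$ vertices, degeneracy $d$, and clique number $\omega$, their conflict-Balas model needs $O(\varphi^d n)$ nodes, where $\varphi$ is the golden ratio. Under best-bound node selection it needs $O(2^g n)$ nodes, where $g=d+1-\omega$. We give a short, self-contained proof that obtains both bounds from a single encoding of nodes by binary words. We also prove their $O(2^d n)$ bound for the sparse-Jeroslow model in a few lines, without the branching priorities that they assumed.

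**Keywords** integer program · branch-and-bound · clique · degeneracy · clique-core gap · encoding argument

## 1 Introduction

The textbook integer program for the clique number of a graph $G=(V,E)$ is

$$\omega=\max\Big\{\sum_{i\in V}x_i \;:\; x_u+x_v\le 1 \text{ for distinct nonadjacent } u,v;\ \ x\in\{0,1\}^V\Big\}.$$

Naderi, Buchanan, and Walteros [10] showed that branch-and-bound can take exponentially many nodes on this *conflict* model, even when the clique-core gap $g$ is zero. They then gave two formulations whose node counts are linear in $n$ for fixed degeneracy $d$. Table 1 lists their guarantees beside the ones proved here, with $\varphi=(1+\sqrt5)/2$.

Table 1: Nodes visited by the algorithm of Section 2.2. Both models use a degeneracy ordering and have root LP bound at most $d+1$.

| model | node selection | bound in [10] | bound here |
|---|---|---|---|
| conflict-Balas | any | $O(\varphi^d n)$ | $<2\varphi^d n$ |
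| conflict-Balas | best-bound | $O(2^g n)$ | $<2^{g+1}n$ |
| sparse-Jeroslow | any | $O(2^d n)$, if $y$ has branching priority | $\le 2^{d+1}n+1$, no priority needed |

Each model combines $n$ small subproblems, and the algorithm may move between them from one node to the next. The analysis in [10], the only earlier one we know, untangles the subproblems with auxiliary *shrunk trees*, defined through lowest common ancestors. It establishes the structure of these trees, shows that all visited nodes are LP feasible, and solves a separate recurrence for each bound. Our proofs need neither auxiliary trees nor feasibility lemmas.

**Contributions for conflict-Balas.** The LP solution at a branching node lies in one subproblem. We describe the node by listing only the decisions on its path that concern this subproblem, since all other decisions must be zero. If the list has $a$ zeros and $b$ ones, then $a+2b\le d-2$, and under best-bound selection $a+b\le g-1$. Counting the lists gives the first two rows of Table 1 (Theorem 2).

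**Contributions for sparse-Jeroslow.** The LP relaxation lies in the convex hull of at most $2^dn+1$ binary points, and each leaf of the tree can be charged to a different point. This gives the third row for every choice of branching variables (Theorem 1).

## 2 Background and Literature Review

### 2.1 Graph terminology

Let $G=(V,E)$ be a simple graph with $n\ge1$ vertices, and let $N[i]$ consist of $i$ and its neighbors. The *degeneracy* $d$ is the largest minimum degree of a subgraph of $G$. The vertices can be ordered so that each has at most $d$ later neighbors [8]. We fix any such *degeneracy ordering*, name the vertices $1,\dots,n$ accordingly, and put

$$S_j=\{i>j : \{i,j\}\in E\},\qquad\text{so that } |S_j|\le d.$$

A clique with first vertex $j$ is contained in $\{j\}\cup S_j$. Hence the *clique-core gap* $g=d+1-\omega$ of [13] is nonnegative.

### 2.2 Branch-and-bound

We study the same version of branch-and-bound [7] as [10]. A *node* is a set of 0-1 fixings of binary variables. Initially the only open node is the root, which has no fixings. The algorithm repeatedly removes an open node and solves its LP relaxation. If this LP is feasible, an optimal extreme point is returned, which we call the node's *LP solution*.

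The node is pruned if its LP is infeasible or its LP value does not exceed the incumbent's. Otherwise, if the LP solution satisfies the integrality constraints, it becomes the incumbent and the node is pruned. In the remaining case the node is a *branching node*. A binary variable with fractional value is chosen and is fixed to 0 in one new open node and to 1 in another.

Unless stated otherwise, the choices of node, extreme point, and variable are arbitrary. A tree with $B$ branching nodes has $B+1$ leaves and $2B+1$ nodes.

*Best-bound* selection picks an open node of largest LP value. Its key property is standard; see [3, Lemma 1].

**Lemma 1** *If a maximization MIP has optimal value $\omega$ and best-bound selection is used, then every branching node has LP value at least $\omega$.*

*Proof* While there is no optimal incumbent, some open node contains an optimal solution, so the selected node has LP value at least $\omega$. Afterwards, every node with LP value at most $\omega$ is pruned. □

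### 2.3 Related bounds and techniques

The closest work is [10], which is the source of the models and of the asymptotic bounds. Its proofs also use the local facts in our Lemma 2. The observation that a 1-branch in one subproblem excludes all others appears in the proof of [10, Proposition 6]. We use that observation as a decoding rule, which is what makes shrunk trees unnecessary.

Leaving forced bits out of an encoding is the idea behind the satisfiability coding lemma of Paturi, Pudlák, and Zane [12]. The bases $\varphi$ and $2$ are those of the classical search trees for independent set [5] and vertex cover [2]. The polyhedral facts that we need are special cases of results of Balas [1], Jeroslow [6], and Nemhauser and Trotter [11], and we prove them directly.

Dey, Dubey, and Molinaro [3] bound tree size by charging nodes to binary points. Our leaf count in Theorem 1 is an elementary argument of that kind and may well be folklore. Other bounds are known in terms of the number of fractional extreme points [9] and, for strong branching on vertex cover, the integrality gap [4].

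## 3 The Clique MIPs

In both models, the binary variable $y_j$ indicates that $j$ is the first vertex of the chosen clique.

### 3.1 Sparse-Jeroslow model

Here $x_i$ indicates that vertex $i$ is chosen, $z$ is continuous, and $M_i=n-|N[i]|$.

$$
\begin{aligned}
\max\quad & z && &&\text{(1a)}\\
& z=\sum_{i\in V}x_i && &&\text{(1b)}\\
& z-\sum_{k\in N[i]}x_k\le M_i(1-x_i) &&\forall i\in V &&\text{(1c)}\\
& y_i\le x_i\le y_i+\sum_{j:\,i\in S_j}y_j &&\forall i\in V &&\text{(1d)}\\
& \sum_{j\in V}y_j\le1,\quad y\ge0 && &&\text{(1e)}\\
& x,y\text{ binary.}
\end{aligned}
$$

### 3.2 Conflict-Balas model

For $v\in S_j$, the variable $w^j_v$ indicates that $v$ is chosen and $j$ is the first vertex. We call $(y_j,w^j)$ *block $j$*.

$$
\begin{aligned}
\max\quad & \sum_{j\in V}\Big(y_j+\sum_{v\in S_j}w^j_v\Big) && &&\text{(2a)}\\
& w^j_u+w^j_v\le y_j &&\forall j\in V,\ \text{distinct nonadjacent } u,v\in S_j &&\text{(2b)}\\
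& 0\le w^j_v\le y_j &&\forall j\in V,\ v\in S_j &&\text{(2c)}\\
& \sum_{j\in V}y_j\le1,\quad y\ge0 && &&\text{(2d)}\\
& w,y\text{ binary.}
\end{aligned}
$$

The nonzero feasible points encode the nonempty cliques, so the optimal value is $\omega$. By (2c) and (2d), the LP bound is at most $\sum_j(d+1)y_j\le d+1$.

The statement of this model in [10] also carries a copy $w^j_j=y_j$ and continuous variables $x_i=\sum_j w^j_i$. We have substituted these out, which affects neither the extreme points nor the available branchings.

## 4 Worst-Case Analysis

### 4.1 Analysis for sparse-Jeroslow

**Theorem 1** *The sparse-Jeroslow model has LP bound at most $d+1$. Branch-and-bound solves it in at most $2^{d+1}n+1$ nodes, for any node selection and any choice of fractional branching variables.*

*Proof* Let $X$ consist of the zero vector and all points $(x,y)$ in which $y$ is a unit vector $e_j$ and $x$ is the characteristic vector of $\{j\}\cup A$ for some $A\subseteq S_j$. Then $|X|\le 2^dn+1$.

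Let $(\bar x,\bar y,\bar z)$ be LP feasible. By (1d), there are $\theta_i\in[0,1]$ with

$$\bar x_i=\bar y_i+\theta_i\sum_{j:\,i\in S_j}\bar y_j .$$

Draw a random point of $X$ as follows. With probability $\bar y_j$, choose $j$ and put each $i\in S_j$ into $A$ with probability $\theta_i$. With the remaining probability, take the zero vector. The expectation of this point is $(\bar x,\bar y)$. Since at most $d+1$ of its $x$ coordinates equal one, $\bar z\le d+1$.

Now let $(\bar x,\bar y,\bar z)$ be the LP solution at a branching node. The random point obeys the node's fixings with probability one, and its branching coordinate takes each of the values 0 and 1 with positive probability. So each child's fixings are obeyed by some point of $X$. No point obeys the fixings of two leaves, because these disagree where their paths separate. Thus the tree has at most $|X|$ leaves and at most $2|X|-1$ nodes. □

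### 4.2 Analysis for conflict-Balas

Let $Q$ be the LP feasible region of model (2).

**Lemma 2** *Let $(\bar w,\bar y)$ be the LP solution at a branching node. Then $\bar y_j=1$ for some $j$, and all other blocks are zero. The branching variable is some $w^j_s$, and $s$ has a nonneighbor $t\in S_j\setminus\{s\}$ with $\bar w^j_s+\bar w^j_t=1$.*

*Proof* All variables lie in $[0,1]$ on $Q$, so the node's fixings define a face of $Q$. Hence $(\bar w,\bar y)$ is an extreme point of $Q$.

Blocks with $\bar y_k=0$ vanish by (2c). For each $k$ with $\bar y_k>0$, divide block $k$ by $\bar y_k$ and set the other blocks to zero, obtaining a point $p^k\in Q$. Then $(\bar w,\bar y)=\sum_k\bar y_kp^k$ is a convex combination of these points and $0\in Q$. Being extreme and nonzero, it equals some $p^j$.

The branching variable is fractional, so it is some $w^j_s$. A constraint (2b) containing it must be tight, as otherwise $\bar w^j_s$ could move in both directions within $Q$. This constraint supplies $t$. □

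We say that such a node has *type* $j$ and *pair* $(s,t)$. Both $\bar w^j_s$ and $\bar w^j_t$ are fractional.

**Theorem 2** *Branch-and-bound solves the conflict-Balas model in fewer than $2\varphi^dn$ nodes. With best-bound selection, it also visits fewer than $2^{g+1}n$ nodes.*

*Proof* Fix $j$ and a branching node $R$ of type $j$. Follow the path from the root to $R$. Each time it leaves a node of type $j$, write down the branch taken, 0 or 1. Call the result the *word* of $R$.

*The word determines $R$.* The LP solution at $R$ vanishes outside block $j$, so the path takes the 0-branch at every node of another type. We can therefore retrace it from the root. Take the 0-branch at nodes of other types, follow the next letter at nodes of type $j$, and stop at the first node of type $j$ for which no letter remains.

*The word is short.* Suppose it has $a$ zeros and $b$ ones. Consider a node that contributed a letter, and let $(s,t)$ be its pair.

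- If the letter is 0, mark $s$. Further down the path, $w^j_s=0$.
- If the letter is 1, mark $s$ and $t$. Further down the path, $w^j_s=1$, and $w^j_t=0$ by (2b).

Marked vertices keep integer values, whereas the vertices in a node's pair have fractional values there. So no vertex is marked twice, and none lies in the pair of $R$. At $R$, the vector $\bar w^j$ thus has $a+b$ marked zeros, $b$ marked ones, and two further entries that sum to one. Since it has at most $d$ entries, each at most one,

$$a+2b\le d-2\qquad\text{and}\qquad \text{(LP value of $R$)}\le d-(a+b). \tag{3}$$

*There are few short words.* We may assume that a branching node exists, so $d\ge2$. At most $\varphi^k$ words have $a+2b=k$. This is clear for $k\le 1$, and follows inductively by removing the last letter, as $\varphi^{k-1}+\varphi^{k-2}=\varphi^k$. By (3), each type has at most $\sum_{k=0}^{d-2}\varphi^k=\varphi^d-\varphi$ branching nodes. The tree therefore has at most $1+2n(\varphi^d-\varphi)<2\varphi^dn$ nodes.

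If $R$ has LP value at least $\omega$, then (3) gives $a+b\le d-\omega=g-1$. There are $2^g-1$ words of length less than $g$. Under best-bound selection this covers all branching nodes, by Lemma 1, so the tree has at most $1+2n(2^g-1)<2^{g+1}n$ nodes. □

*Remark 1* Best-bound selection is sometimes implemented by ranking an open node by its parent's LP value. The proof of Lemma 1 then shows that each non-root branching node has a parent with LP value at least $\omega$. The count above allows at most $n(2^g-1)$ such parents, so fewer than $2^{g+2}n$ nodes are visited.

*Remark 2* If $g\le1$, the model is solved at the root. Otherwise, let the root have type $j$ and pair $(s,t)$. If $\bar w^j_s$ and $\bar w^j_t$ were the only fractional entries, all other constraints (2b) containing them would be slack. We could then shift a small amount between them in either direction, contradicting extremality. So a third entry is fractional, and the root LP value is less than $d\le\omega$, which is impossible.

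### 4.3 Tightness

The bound $O(\varphi^dn)$ is attained [10, Theorem 4]. For completeness we include a trimmed version of the lollipop construction used there. The upper bounds do not depend on it.

**Proposition 1** *For all $d\ge5$ and $n\ge2d$, there is an $n$-vertex graph of degeneracy $d$, with a degeneracy ordering, for which some run of branch-and-bound on the conflict-Balas model visits at least $\varphi^{d-6}n$ nodes.*

*Proof* For $k\ge3$, let $L_k$ be the path $u_1,\dots,u_k$ together with the edge $u_1u_3$. Let $P_k$ be the set of $w\in[0,1]^k$ with $w_u+w_v\le1$ on every edge of $L_k$. The all-half vector is extreme in $P_k$, since it is the only point at which all edge constraints are tight. It also maximizes the coordinate sum, since the vertices of $L_k$ can be partitioned into edges and at most one triangle.

Form $G$ from the complement of $L_d$ by adding $q=n-d$ pairwise nonadjacent vertices, each adjacent to all of $u_1,\dots,u_d$. List the new vertices first. Then $S_j\subseteq\{u_1,\dots,u_d\}$ for all $j$, with equality for $j\le q$. As $G$ contains $K_{d,d}$, its degeneracy is exactly $d$.

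Whenever $y_j>0$, the vector $w^j/y_j$, padded with zeros, lies in $P_d$. So the LP bound is at most $1+d/2$. For each $j\le q$, this value is attained by the extreme point with $y_j=1$ and $w^j$ all-half.

For $j=1,\dots,q$ in turn, return this point at the node with fixings $w^1_{u_d}=\dots=w^{j-1}_{u_d}=0$, and branch on $w^j_{u_d}$. The feasible region of each resulting 1-child is a copy of $P_{d-2}$. At any copy of $P_k$ with $k\ge3$, return the all-half vector and branch on $u_k$. For $k\ge5$, the children are copies of $P_{k-1}$ and $P_{k-2}$.

Process all these nodes before any others. Their LP solutions are fractional, so there is no incumbent and none is pruned. By induction, a copy of $P_k$ yields at least $\varphi^{k-4}$ branching nodes. In total there are at least $q\varphi^{d-6}\ge\varphi^{d-6}n/2$ branching nodes, and more than twice as many nodes. □

## 5 Conclusion and Future Research

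Both conflict-Balas bounds of [10] come from the two inequalities in (3), applied to the same word. The sparse-Jeroslow bound is a count of binary points and needs no branching priorities.

Two questions remain unanswered here. Can the base 2 in the best-bound guarantee $O(2^gn)$ be lowered? And can the encoding be adapted to branch-and-cut, where added inequalities may couple the blocks and invalidate Lemma 2?
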